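# False Discoveries on the Lasso Path for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate quantum LARS algorithm of Doriguello, Lim, Pun, Rebentrost and Vaidya assumes mutual incoherence on every small active set, a condition under which the noiseless Lasso selects variables without error. We ask how many observations are needed if a fraction of errors is tolerated and the $n\times d$ design may be chosen freely.

We prove lower bounds that require no restricted isometry, eigenvalue or distributional assumption. All bounds and ranges in this abstract omit powers of $\log d$. Let $\sqrt n\le k\le n$. Suppose that the design has $2n$ columns of equal norm with correlations bounded away from $\pm1$, or that it is arbitrary and $d\ge n^{C\log n}$. Then, for some sign pattern with $\ell\le k$ nonzero entries, the noiseless Lasso gets $\widetilde\Omega(\ell k/n)$ signs wrong, for all magnitudes and all penalties. Gaussian designs attain this rate. For arbitrary designs with only $d\ge n\operatorname{polylog}d$, and $n^{2/3}\le k\le n$, we prove the weaker bound $\widetilde\Omega(\ell k^2/n^2)$.

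We also bound the work of LARS. If the Lasso path is unique and recovers all $k$-sparse signals, then one of them produces $\widetilde\Omega(k^2/n)$ crossings when $d\ge n^{C\log n}$, and $\widetilde\Omega(k^3/n^2)$ crossings when $d\ge n\operatorname{polylog}d$, in the same ranges of $k$.

## 1 Introduction

For a design matrix $X\in\mathbb R^{n\times d}$ and observations $y\in\mathbb R^n$, the Lasso estimator is

$$\hat\beta(\lambda)\in\arg\min_{\beta\in\mathbb R^d}\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1,\qquad\lambda>0 .$$

One computes the whole path $\lambda\mapsto\hat\beta(\lambda)$ largely in the hope that some point on it identifies the relevant variables. We study how far a good design can guarantee this. Our setting favours the Lasso: the observations $y=X\beta^*$ are noiseless, and $\lambda$ may be chosen with knowledge of $\beta^*$.

### 1.1 Mutual incoherence and the LARS algorithm

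The LARS algorithm [2] follows the path from kink to kink. At each kink a variable either joins the active set or crosses zero and leaves it. Doriguello et al. [1] gave quantum algorithms that accelerate each iteration. Their fastest algorithm assumes *mutual incoherence*, $\|X_A^+X_j\|_1<1$ for $j\notin A$, on every set $A$ up to a given size.

Mutual incoherence on all sets of size $k$ gives error-free selection for all $k$-sparse signals [4, 5]. Random designs achieve it with about $k^2\log d$ rows. In contrast, about $k\log d$ rows suffice for the path to converge to $\beta^*$ as $\lambda\to0$. Between these sample sizes, Gaussian designs keep the number of false variables below about $(k\log d)/n$ per true variable. A better design might be structured, highly correlated or very badly conditioned. We ask whether one exists.

### 1.2 Our work

**Definition 1.** For $\sigma\in\{-1,0,1\}^d$, let $\operatorname{err}(\sigma)$ be the minimum of
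$$\big|\{j:\operatorname{sign}\hat\beta_j\ne\sigma_j\}\big|$$
over all $\beta^*$ with sign pattern $\sigma$, all $\lambda>0$, and all Lasso solutions $\hat\beta$ for $y=X\beta^*$. The *selection error rate* of $X$ is
$$q_k(X)\triangleq\max_{1\le\|\sigma\|_0\le k}\ \frac{\operatorname{err}(\sigma)}{\|\sigma\|_0}.$$

Wherever the path has found all true variables with their correct signs, every error is a false discovery.

**Result 1** (Informal version of Theorem 7 and Fact 16). *For $k\le n$, the bounds in Table 1 hold.*

| Design | Range of $k$ | Selection error rate $q_k(X)$ |
|---|---|---|
| Has $2n$ columns of equal norm with absolute correlations at most $1-\kappa$ | $k\ge\sqrt n/\kappa$ | $\widetilde\Omega(\kappa^2k/n)$ |
| Arbitrary, $d\ge n^{C\log n}$ | $k\ge\sqrt n$ | $\widetilde\Omega(k/n)$ |
| Arbitrary, $d\ge n\operatorname{polylog}d$ | $k\ge n^{2/3}$ | $\widetilde\Omega(k^2/n^2)$ |
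| Gaussian, with high probability | all | $\widetilde O(k/n)$ |

*Table 1: Summary of results. Ranges and bounds omit powers of $\log d$.*

In the first two settings, with $\kappa$ constant, an error rate $q\ge1/k$ therefore costs $\widetilde\Theta(k/q)$ observations. This interpolates between $k^2$ for exact selection and $k$ for recovery. At nearly linear sparsity, $k=n/\operatorname{polylog}d$, the third row shows that no design with $d\ge n\operatorname{polylog}d$ has an error rate below $1/\operatorname{polylog}d$.

The bad sign pattern in Result 1 may have fewer than $k$ nonzero entries. By combining such patterns along one path we obtain an absolute count.

**Result 2** (Informal version of Theorem 15). *Suppose that the Lasso path is unique and converges to the signal for every $k$-sparse signal. In the setting of the second row of Table 1, some $k$-sparse signal produces $\widetilde\Omega(k^2/n)$ crossings. In the setting of the third row, some $k$-sparse signal produces $\widetilde\Omega(k^3/n^2)$ crossings.*

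Result 2 concerns the path itself. It therefore applies to every algorithm that lists the exact kinks, including the simple quantum LARS algorithm of [1].

**Techniques.** A small error rate has two consequences. On supports of size below $1/q$ there are no errors at all, which lets us orthogonalise the columns approximately (Lemma 8). On larger supports, a few false variables can only repair a few directions, so every regression matrix is small up to a low-rank term (Lemma 9).

The main difficulty is that the design may be arbitrarily ill conditioned, and the low-rank term arbitrarily large. We derive the conditioning we need by doubling the scale. For separated columns we construct dual vectors for larger and larger sets. For arbitrary designs we use the regression bound in both directions between two random sets of columns, which controls the angles between their spans.

Section 2 collects tools, and Section 3 proves the two consequences above. Section 4 proves the lower bounds, Section 5 treats crossings, and Section 6 gives the upper bound.

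### 1.3 Related work

Exact selection is governed by the exact recovery condition of Tropp [4] and the irrepresentable condition of Zhao and Yu [5]. Donoho and Tsaig [6] showed that low coherence makes the homotopy method finish in $k$ steps. Duan et al. [7] related the absence of crossings to diagonal dominance of the inverse Gram matrix.

The closest statistical result is that of Su, Bogdan and Candès [8]. They proved that false discoveries are unavoidable on the Lasso path for independent Gaussian designs under linear sparsity. Their result has sharp constants and concerns random signals, whereas ours concerns general designs and worst-case signals. For a fixed signal and a Gaussian design, order $k\log d$ observations suffice for exact selection [9].

For greedy methods, Rauhut [10] showed that uniform $k$-step recovery fails on certain random matrices with fewer than about $k^{3/2}$ rows; see also Davenport and Wakin [11]. Chen, Li, Tian and Zhu [12] obtain a quadratic sample requirement for variable selection with adaptively chosen noise. Our bounds use no noise. We know of no published lower bound on the proportion of Lasso errors that covers arbitrary designs.

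Several ideas in the proofs are borrowed. Inequality (2) is a one-vertex analogue of Foster's theorem for electrical networks [13]. The leave-one-out argument after it is in the style of Clarkson's sampling lemma [14]. The iteration in Lemma 9 is modelled on low-$M^*$ estimates [15]. The powering step in Lemma 12 adapts Lax's argument for symmetrisable operators [16].

## 2 Preliminaries

### 2.1 Notations

We write $X_j$ for a column of $X$ and $X_S$ for the submatrix with columns in $S$. Let $P_S$ be the projector onto $\operatorname{col}(X_S)$, and let $Q_S\triangleq I-P_S$. All projectors are orthogonal, and the *corank* of a projector is the dimension of its kernel.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The Frobenius, nuclear and Schatten 4-norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_4}$. Singular values are $s_1\ge s_2\ge\cdots$, extended by zeros. We use three standard properties:

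- $s_{r+1}(M)\le\tau$ if and only if $\|M\xi\|\le\tau\|\xi\|$ on a subspace of codimension at most $r$;
- $s_r(M)\le\|M\|_*/r$;
- $\|M\|_*$ is at most the sum of the norms of the columns, or of the rows.

Throughout, $n\le d$ and $L\triangleq\log_2(2d)$. The letters $C,c$ denote positive absolute constants, and $x\lesssim y$ means $x\le L^Cy$. None of these constants depends on the constant $C_\star$ of Theorem 7. In the lower bounds we assume that $d$ exceeds an absolute constant, since Theorem 7 is otherwise vacuous for large $C_\star$.

An estimate holds *typically* if, for every constant $a$, it holds with probability at least $1-L^{-a}$ once the exponents hidden in $\lesssim$ are large enough. Only finitely many values of $a$ are used. An intersection of $O(L)$ typical events is typical. By Markov's inequality, an event that is typical for a pair of random variables is conditionally typical for a typical value of the first.

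### 2.2 Concentration bounds

**Fact 2.**

1. (Hanson–Wright [17].) If $P$ is a projector of rank $r$ and $\sigma$ is a uniform sign vector, then $\mathbb P[\|P\sigma\|^2\le r/2]\le2e^{-cr}$.
2. (Gaussian concentration.) For projectors $P_1,\dots,P_N$ of rank at most $r$ and a standard Gaussian vector $g$, we have $\mathbb E\max_i\|P_ig\|\le\sqrt r+\sqrt{2\ln N}$.
3. (Matrix Chernoff [18].) Let $M$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. If $\mathbb EM\succeq\mu I$, then $\mathbb P[\lambda_{\min}(M)\le\mu/2]\le ne^{-\mu/(8R)}$. If $\mathbb EM\preceq\mu I$ and $t\ge e\mu$, then $\mathbb P[\|M\|\ge t]\le n(e\mu/t)^{t/R}$.

The next lemma is a standard Nyström estimate; compare [19].

**Lemma 3.** *Let $z\in\mathbb R^n$ be a random vector with $\|z\|\le2$, and put $\Sigma=\mathbb E[zz^\top]$. Let $Q$ be a projector annihilating $\ell$ independent copies of $z$. Then $\|Q\Sigma Q\|\le CL/\ell$ with probability at least $1-d^{-2}$.*

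*Given such a $Q$, let $Z$ have at most $\ell$ fresh independent columns, each of norm at most $2$ and second moment $\preceq\Sigma$. Then $\|QZ\|^2\le CL$ with probability at least $1-d^{-2}$.*

*Proof.* Put $\eta=CL/\ell$. The first claim is trivial if $\eta\ge4$. Otherwise apply the lower tail of Fact 2(3) to the matrices $(\Sigma+\eta I)^{-1/2}(zz^\top+\eta I)(\Sigma+\eta I)^{-1/2}$, which have mean $I$ and norm at most $8/\eta$. The empirical second moment then satisfies $\widehat\Sigma+\eta I\succeq(\Sigma+\eta I)/2$. Since $Q\widehat\Sigma Q=0$, we get $Q\Sigma Q\preceq\eta I$. The second claim follows from the upper tail. ∎

We also need to pass from singular values of samples to a statement about their distribution.

**Lemma 4.** *Let $2\le\ell\le d$ and $\rho\ge1$ be integers. Let $\phi$ be a random vector with $\|\phi\|\le\Lambda$, and let $\Phi_m$ have $m$ independent copies of $\phi$ as columns. Suppose that, for every power of two $m\le\ell$,*
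$$\mathbb P\big[s_{\rho+1}(\Phi_m)\le\Lambda m/\ell\big]\ge1/2 .$$
*Then some projector $\Pi$ of corank at most $C\rho L^2$ satisfies $\mathbb E\|\Pi\phi\|\le C\Lambda\rho L^2/\ell$.*

*Proof.* Fix $m$, and put $\tau=\Lambda m/\ell$ and $r=\lceil\rho\log_2\ell\rceil$. We claim that some subspace $W_m$ of dimension below $r$ has $\mathbb P[\operatorname{dist}(\phi,W_m)>2\tau]\le8r/m$.

Suppose not. Scan the columns of $\Phi_m$, keeping each one whose distance from the span of those already kept exceeds $2\tau$. Compare the number kept with a binomial variable of mean $8r$. By Chebyshev's inequality, we keep $r$ columns with probability greater than $1/2$. They span a volume greater than $(2\tau)^r$. On the event in the hypothesis, however, that volume is at most
$$\prod_{i\le r}s_i(\Phi_m)\le(\Lambda\sqrt m)^\rho\tau^{r-\rho}\le\ell^\rho\tau^r\le(2\tau)^r .$$
This contradiction proves the claim.

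Let $\Pi$ have kernel $\sum_mW_m$. Summing over dyadic ranges gives
$$\mathbb E\|\Pi\phi\|\le\frac{2\Lambda}\ell+\sum_m\frac{4\Lambda m}\ell\cdot\frac{8r}m\le\frac{C\Lambda\rho L^2}{\ell}.\qquad∎$$

### 2.3 Column selection

**Fact 5** (de Hoog and Mattheij [20]). *Let $J$ index $2n$ columns of $X$, and let $b\le n/2$. There are $B\subset J$ with $|B|=b$ and vectors $c_t\in\mathbb R^B$ such that*
$$X_B=\sum_{t\in J\setminus B}X_tc_t^\top,\qquad\sum_t\|c_t\|\le2\sqrt{nb}.$$

*Proof.* Change coordinates in $\operatorname{col}(X_J)$ so that $X_JX_J^\top=I_r$, where $r\le n$. Suppose $m>r$ spanning columns remain, and let $\Sigma=\sum_tX_tX_t^\top$ over these columns. Deleting $X_t$ increases $\operatorname{Tr}\Sigma^{-1}$ by $X_t^\top\Sigma^{-2}X_t/(1-X_t^\top\Sigma^{-1}X_t)$. The numerators sum to $\operatorname{Tr}\Sigma^{-1}$ and the denominators to $m-r$. So some deletion multiplies the trace by at most $(m-r+1)/(m-r)$.

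Let $B$ consist of $b$ successive such deletions, and put $c_t=X_B^\top\Sigma^{-1}X_t$. Then
$$\sum_t\|c_t\|^2=\operatorname{Tr}\Sigma^{-1}-r\le\frac{rb}{2n-b-r+1}\le2b .$$
Apply Cauchy–Schwarz. ∎

## 3 Lasso certificates

### 3.1 Certifiable designs

**Definition 6.** The matrix $X$ is *$(k,q)$-certifiable* if, for every $S\subseteq[d]$ with $|S|\le k$ and every $\sigma\in\{\pm1\}^S$, there are $E\subseteq[d]$ with $|E|\le q|S|$ and $v\in\operatorname{col}(X_{S\cup E})$ such that
$$\|X^\top v\|_\infty\le1\qquad\text{and}\qquad X_j^\top v=\sigma_j\quad\text{for }j\in S\setminus E .$$

If $q_k(X)\le q$, then $X$ is $(k,q)$-certifiable. Indeed, let $E$ be the set of sign errors and take $v=X(\beta^*-\hat\beta)/\lambda$. The KKT conditions say that $X^\top v$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$, which gives both properties.

**Theorem 7.** *There is an absolute constant $C_\star$ with the following property. Let $X\in\mathbb R^{n\times d}$ and $k\le n\le d$. Suppose that one of the following holds.*

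- *(a) $X$ has $2n$ columns of equal nonzero norm whose pairwise correlations are at most $1-\kappa$ in absolute value, where $0<\kappa\le1$, and $q=\kappa^2k/(nL^{C_\star})$.*
- *(b) $d\ge n^{C_\star\log_2n}$ and $q=k/(nL^{C_\star})$.*
- *(c) $d\ge nL^{C_\star}$ and $q=k^2/(n^2L^{C_\star})$.*

*If $qk\ge1$, then $X$ is not $(k,q)$-certifiable. In particular, $q_k(X)>q$.*

Until the end of Section 4, assume that $X$ is $(k,q)$-certifiable with $1/k\le q\le1/12$.

### 3.2 Small supports

If $|A|<1/q$, Definition 6 forces $E=\varnothing$. Hence $X_A$ has independent columns, and $\|X_A^+X_j\|_1\le1$ for all $j$. In other words, $P_AX_j$ is a convex combination of $0$ and the vectors $\pm X_t$ with $t\in A$.

Call $\delta=x-x'$ a *difference* if $x,x'\in\{0,\pm X_1,\dots,\pm X_d\}$. For every difference, every $t$, and every $|A|<1/q$,
$$|\langle X_t,\delta\rangle|\le\|\delta\|^2,\qquad|\langle X_t,Q_A\delta\rangle|\le2\|\delta\|^2. \tag{1}$$

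To see this, note that the case $|A|=1$ gives $\langle x,x'\rangle\le\min(\|x\|^2,\|x'\|^2)$. So $\langle x,\delta\rangle$ and $\langle-x',\delta\rangle$ are nonnegative, and they sum to $\|\delta\|^2$. Projecting $X_t$ onto the at most two columns in $\delta$ proves the first inequality. Projecting it onto $\operatorname{col}(X_A)$ then proves the second.

**Lemma 8.** *Order any subset of the columns by nondecreasing norm. Put*
$$\mathcal X_j=\{0\}\cup\{\pm X_i:i<j\},\qquad r_j=\min_{x\in\mathcal X_j}\|X_j-x\|^2>0 .$$
*There are vectors $u_j$ with the following properties.*

1. *$1\le\|u_j\|\le2$ and $\langle u_j,X_j\rangle=\sqrt{r_j}$.*
2. *For $i<j$, $|\langle u_j,X_i\rangle|\le48q\|X_i\|$ and $|\langle u_j,u_i\rangle|\le96q$.*
3. *$u_j=\mathbb Ez_j$ for a finitely supported random vector $z_j=X\nu$ that always satisfies*
$$\|\nu\|_0\le2,\qquad\|\nu\|_1\le4/\sqrt{r_j},\qquad\|z_j\|\le2,\qquad\|X^\top z_j\|_\infty\le2\sqrt{r_j}.$$

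*Proof.* Fix $j$, let $x_*$ attain the minimum defining $r_j$, and put $m=\lfloor1/(3q)\rfloor\ge1/(4q)$. Call a set $A$ of earlier indices *admissible* if $|A|\le2m+1$ and it contains the index of $x_*$ whenever $x_*\ne0$.

For such $A$, write $P_AX_j=\sum_xp_xx$ as a convex combination as above, and put $v_A=\|Q_AX_j\|^2$. Since $\|x\|\le\|X_j\|$,
$$v_A=\sum_xp_x\langle X_j,X_j-x\rangle\ge\frac12\sum_xp_x\|X_j-x\|^2. \tag{2}$$
Define
$$w_A\triangleq\frac{\sqrt{r_j}}{v_A}Q_AX_j=\sum_x\frac{p_x\|X_j-x\|^2}{2v_A}\cdot\frac{2\sqrt{r_j}\,(X_j-x)}{\|X_j-x\|^2}.$$
By (2), the first factors sum to at most $1$. Put the remaining mass on the zero vector. Then (1) shows that every convex combination $u$ of the vectors $w_A$ has property 3. Moreover $\langle u,X_j\rangle=\langle u,X_j-x_*\rangle=\sqrt{r_j}$, so $u$ has property 1.

Now let $\mu$ be any distribution on nonzero differences of elements of $\mathcal X_j$, and draw $\delta_1,\dots,\delta_m$ independently from it. Let $A$ consist of the indices appearing in $x_*,\delta_1,\dots,\delta_m$. Define $A_i$ in the same way with $\delta_i$ omitted. Since $Q_{A_i}\delta_i\in\operatorname{col}(X_A)$,
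$$\langle Q_{A_i}X_j,\delta_i\rangle=\sum_xp_x\langle x,Q_{A_i}\delta_i\rangle .$$
Only those $x$ with index in $A\setminus A_i$ contribute, and these index sets are disjoint for different $i$.

By (1), $|\langle x,Q_{A_i}\delta_i\rangle|\le2\|\delta_i\|^2$. Since $Q_{A_i}x=Q_{A_i}(x-x_*)$, the same quantity is at most $4\|x-x_*\|^2\le16\|X_j-x\|^2$. The geometric mean of these bounds is at most $6\|\delta_i\|\,\|X_j-x\|^2/\sqrt{r_j}$. Using $v_{A_i}\ge v_A$ and (2), we get
$$\sum_{i=1}^m\frac{|\langle w_{A_i},\delta_i\rangle|}{\|\delta_i\|}\le12 .$$

The summands have equal expectations, and $A_m$ is independent of $\delta_m$. So some admissible $A$ has $\mathbb E_{\delta\sim\mu}\big[|\langle w_A,\delta\rangle|/\|\delta\|\big]\le48q$. By the minimax theorem, some convex combination $u_j$ of the $w_A$ satisfies $|\langle u_j,\delta\rangle|\le48q\|\delta\|$ for all these differences simultaneously. For $i<j$, both $X_i$ and $z_i$ are multiples of such differences. This gives property 2. ∎

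**Remark.** For nonzero columns, the mutual incoherence assumption of [1] at order $T$ implies $(T,1/T)$-certifiability. Lemma 8 and the Welch bound [21] then give $T=O(\sqrt n)$ whenever $d\ge2n$. The larger range $|A|=O(n/\log d)$ stated in [1] for Gaussian designs comes from treating one sign vector at a time, and does not hold for the supremum over signs. We do not use it.

### 3.3 Large supports

**Lemma 9.** *Let $S,B\subseteq[d]$ with $|S|\le k$ and $|B|=b$. There are a projector $\Pi$ on $\mathbb R^B$ of corank at most $Cq|S|L^2$ and vectors $h_t\in\mathbb R^B$ such that*
$$\Pi X_B^\top P_S=\sum_{t\in S}h_tX_t^\top,\qquad\sum_{t\in S}\|h_t\|\le Cb .$$

*Proof.* Let $H=X_B^\top(X_S^+)^\top$, so that $HX_S^\top=X_B^\top P_S$. We will take $h_t=\Pi H_t$. Put $f=\lfloor q|S|\rfloor$. For a certificate $(v,E)$ of $\sigma$,
$$H\sigma=X_B^\top v+H(\sigma-X_S^\top v)-X_B^\top Q_Sv\ \in\ [-1,1]^B+W_E. \tag{3}$$
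Here $W_E$ is spanned by the $H_t$ with $t\in E\cap S$ and the $X_B^\top Q_SX_t$ with $t\in E\setminus S$. There are at most $(d+1)^f$ such subspaces, each of dimension at most $f$.

For a projector $\Pi$, write $N(\Pi)=\sum_t\|\Pi H_t\|$ and $D(\Pi)=\max_\sigma\|\Pi H\sigma\|$. Let $g$ be a standard Gaussian vector, and choose $\sigma$ to maximise $\langle g,\Pi H\sigma\rangle$. By (3), $\Pi H\sigma$ is the sum of a vector of norm at most $\sqrt b$ and a vector in $\Pi W_E$ of norm at most $D(\Pi)+\sqrt b$. Taking expectations and using Fact 2(2),
$$\sqrt{2/\pi}\,N(\Pi)\le2b+C\sqrt{fL}\,D(\Pi). \tag{4}$$
If $f=0$, take $\Pi=I$. Assume from now on that $f\ge1$.

We first obtain a crude bound. Some set $E$ serves at least a $(d+1)^{-f}$ fraction of the sign vectors. Let $\Pi_E$ project onto $W_E^\perp$, so that $\|\Pi_EH\sigma\|\le\sqrt b$ for these vectors. Suppose $\Pi_EH$ has $r$ singular values above $2\sqrt b$. Each of these sign vectors has a component of norm at most $1/2$ in the corresponding right singular space. Fact 2(1) gives $r\le CfL$. Removing the corresponding left singular vectors yields a projector of corank at most $CfL$ with $N(\Pi)\le2d\sqrt b$.

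We now improve this bound repeatedly. The matrix
$$M=\sum_{t:\,\Pi H_t\ne0}\frac{(\Pi H_t)(\Pi H_t)^\top}{\|\Pi H_t\|}$$
has trace $N(\Pi)$. Obtain $\Pi'$ by removing the top $\rho$ eigenvectors of $M$ from the range of $\Pi$. For a unit vector $x$ in the range of $\Pi'$, Cauchy–Schwarz gives
$$\sum_t|\langle x,H_t\rangle|\le\sqrt{N(\Pi)\,x^\top Mx}\le N(\Pi)/\sqrt\rho .$$
Thus $D(\Pi')\le N(\Pi)/\sqrt\rho$. With $\rho=\lceil CfL\rceil$, inequality (4) gives $N(\Pi')\le3b+N(\Pi)/2$. After $O(L)$ rounds we have $N(\Pi)\le Cb$, and the corank is $O(fL^2)$. ∎

We will apply this lemma to random supports. A *block* is a random set of at most two indices, drawn from some fixed distribution.

**Lemma 10.** *Let $m\le\ell\le k/4$, and let $\rho\ge q\ell L^3$ be an integer. Let $A$ be the union of $\ell$ independent blocks, and $T'$ the union of $m$ further independent blocks. Let $T$ be a set of at most $2b$ indices, independent of these blocks. Typically, there is a subspace of $\operatorname{col}(Q_AX_{T'})$ of codimension at most $2\rho$ on which*
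$$\|X_T^\top v\|\lesssim\frac{bm}{\rho\ell}\,\|X_{T'}^\top v\| .$$

*Proof.* Apply Lemma 9 with $S=A\cup T'$ and $B=T$, choosing $\Pi$ and $h_t$ as functions of these two sets alone. The corank is at most $\rho$.

Given the multiset of all $\ell+m$ blocks, each $t\in S$ lies outside $A$ with probability at most $m/\ell$. By Markov's inequality, the matrix $(h_t)_{t\in S\setminus A}$ typically has nuclear norm $\lesssim bm/\ell$. For $v\in\operatorname{col}(Q_AX_{T'})$,
$$\Pi X_T^\top v=\sum_{t\in S\setminus A}h_t\langle X_t,v\rangle .$$
Impose at most $\rho$ linear conditions to ensure $(I-\Pi)X_T^\top v=0$, and $\rho$ more to remove the top singular directions of that matrix. ∎

## 4 Lower bounds for variable selection

### 4.1 Designs with separated columns

Assume case (a). Let $J$ index the $2n$ given columns, scaled to unit norm. Put $K=2/\sqrt\kappa$, $\epsilon=L^{-2}$ and $\theta=L^{C_1}q/\kappa$, where $C_1$ is a large absolute constant. For large $C_\star$ we have $\theta\le\epsilon$.

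**Lemma 11.** *Let $B\subset J$ have size $b=2^i\le qk$. There is $U\in\mathbb R^{n\times B}$ with*
$$\|U\|_F\le K\sqrt b,\qquad\|X_B^\top U-I\|_*\le(i+1)L^{-3/2}\,b, \tag{5}$$
*and $\|U^\top X_t\|\le\theta$ for every $t\in J\setminus B$.*

*Proof.* Apply Lemma 8 to $J$, with a given index $j$ placed last. Since $r_j\ge\kappa$, the vector $u_j/\sqrt{r_j}$ has norm at most $K$. Its inner product with $X_j$ is $1$, and its inner products with the other columns in $J$ are at most $48q/\sqrt\kappa$ in absolute value. These vectors prove the lemma for $b\le L^6$.

For larger $b$, split $B$ into halves and concatenate the matrices given by induction. The result $U_0$ satisfies
$$\|U_0\|_F\le K\sqrt b,\qquad\|X_B^\top U_0-I\|_*\le(iL^{-3/2}+\theta)b,\qquad\max_{t\in J\setminus B}\|U_0^\top X_t\|\le\sqrt2\,\theta .$$
We must remove the factor $\sqrt2$. The conditions (5) define a compact convex set. By the minimax theorem, it suffices to fix a distribution $\mu$ on $J\setminus B$ and find $U$ satisfying (5) with $\mathbb E_{t\sim\mu}\|U^\top X_t\|\le\theta$.

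*Step 1: conditioning on a sample.* Put $\rho=\lfloor b/L^5\rfloor$ and $\ell=\lfloor\rho/(qL^3)\rfloor$. Then $2\le\ell\le k/4$ and $b/\ell\lesssim q$. Let $A$ consist of $\ell$ independent samples from $\mu$. Let $\Pi_0$ remove the top $\lceil\epsilon b\rceil$ right singular vectors of $X_B$, so that $\|X_B\Pi_0\|\le\epsilon^{-1/2}$.

Consider $\phi=\Pi_0X_B^\top Q_AX_t$ with $t\sim\mu$. It has norm $\lesssim1$. Let $Z$ consist of $m\le\ell$ fresh columns drawn from $\mu$. Lemma 3 typically gives $\|Z^\top Q_AZ\|\lesssim1$. Lemma 10, applied with $T=B$ to the vectors $v=Q_AZ\xi$, then typically gives
$$s_{2\rho+1}(\Pi_0X_B^\top Q_AZ)\lesssim m/\ell .$$
We can therefore fix $A$ so that $\phi$ satisfies the hypothesis of Lemma 4, with $2\rho$ in place of $\rho$ and $\Lambda\lesssim1$. This gives a projector $\Pi_1$ of corank at most $\epsilon b$ with $\mathbb E\|\Pi_1\phi\|\lesssim q$.

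Let $\Pi_2$ and $h_t$ come from Lemma 9 for the sets $A$ and $B$. Let $\Pi$ project onto the intersection of the ranges of $\Pi_0,\Pi_1,\Pi_2$. Its corank is at most $C\epsilon b$, and $Y\triangleq Q_AX_B\Pi$ satisfies
$$\mathbb E_{t\sim\mu}\|Y^\top X_t\|\lesssim q. \tag{6}$$

*Step 2: $U_0$ remains approximately dual to $Y$.* We have
$$Y^\top U_0-I=\Pi(X_B^\top U_0-I)-(I-\Pi)-\sum_{t\in A}\Pi h_t\,(U_0^\top X_t)^\top .$$
The last sum has nuclear norm at most $C\theta b$. Hence $\|Y^\top U_0-I\|_*\le(iL^{-3/2}+C\epsilon)b$.

*Step 3: the new matrix.* Let $R$ project onto the left singular vectors of $Y$ with singular value at least $\epsilon/K$. Then
$$\|Y^\top(I-R)U_0\|_*\le\epsilon b,\qquad\|RX_t\|\le(K/\epsilon)\|Y^\top X_t\| .$$
Choose a projector $\Pi'$ of corank at most $C\epsilon b$ with $(I-\Pi)X_B^\top RU_0\Pi'=0$ and $\|U_0\Pi'\|\le K\epsilon^{-1/2}$. Set $U=RU_0\Pi'$.

Clearly $\|U\|_F\le K\sqrt b$. Since $Q_AR=R$, we have $X_B^\top U=Y^\top RU_0\Pi'$. This matrix is within $(iL^{-3/2}+C\epsilon)b$ of $I$ in nuclear norm, which proves (5). Finally, by (6),
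$$\mathbb E_{t\sim\mu}\|U^\top X_t\|\le K^2\epsilon^{-3/2}\,\mathbb E_{t\sim\mu}\|Y^\top X_t\|\lesssim q/\kappa .$$
The hidden exponent does not depend on $C_1$, so this is at most $\theta$ when $C_1$ is large. ∎

*Proof of Theorem 7(a).* Let $b$ be the largest power of two not exceeding $qk$. Take $B$ from Fact 5 and $U$ from Lemma 11. Then
$$\frac b2\le\operatorname{Tr}(X_B^\top U)=\sum_{t\in J\setminus B}\langle c_t,U^\top X_t\rangle\le2\theta\sqrt{nb}.$$
Thus $n\ge b/(16\theta^2)\gtrsim\kappa^2k/q=nL^{C_\star}$. This is a contradiction for large $C_\star$. ∎

### 4.2 Arbitrary designs

Apply Lemma 8 to all columns. Divide the indices into *classes* according to the integer $\lfloor\log r_j/(10\log d)\rfloor$.

Fix a class $J$ of size $N$. Let $u=u_j$ and $z=z_j$, where $j$ is uniform in $J$. Then $\mathbb E[uu^\top]\preceq\mathbb E[zz^\top]$. Rescaling $X$ affects neither certifiability nor these vectors, so we may assume that $r_j\in[1,d^{10}]$ on $J$. Then
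$$z=X\nu,\qquad\|\nu\|_1\le4,\qquad\|X^\top z\|_\infty\le2d^5. \tag{7}$$

The support of $\nu$ is our block. Draw a sequence of independent copies of $z$. Let $A_\ell$ be the union of the first $\ell$ blocks, and put $Q^{(\ell)}=Q_{A_\ell}$.

**Lemma 12.** *Let $2\le\ell\le k/4$, let $\rho\ge q\ell L^3$ be an integer, and put $Q=Q^{(\ell)}$. There is an integer $\rho'$ with $\rho\le\rho'\lesssim\rho$ such that the following holds for all $b,m\le\ell$. If $Z$ and $Z'$ consist of $b$ and $m$ fresh independent copies of $z$, then typically*
$$s_{\rho'}(Z^\top QZ')\lesssim\frac{bm}{\rho\ell}. \tag{8}$$
*The same holds if both matrices consist of copies of $u$.*

*Proof.* Let $T,T'$ be the unions of the blocks of $Z,Z'$. Let $P,P'$ project onto $V=\operatorname{col}(QX_T)$ and $V'=\operatorname{col}(QX_{T'})$. For $v'\in V'$ we have $X_T^\top Pv'=X_T^\top v'$, and the symmetric identity holds on $V$.

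Apply Lemma 10 in both directions, and let $p=\lceil L\rceil$. Typically, there is $\tau\lesssim bm/(\rho\ell)$ such that
$$\|X_T^\top(PP')^pv\|\le\tau^{2p}\|X_T^\top v\| \tag{9}$$
on a subspace of $V$ of codimension at most $4p\rho$.

Take $v=QZ\xi$ with $\|\xi\|=1$. Apply Lemma 9 to $A_\ell$ and $T$, and use (7). After at most $\rho$ linear conditions on $\xi$, we have $\|X_T^\top P_{A_\ell}Z\xi\|\le d^{O(1)}$, and hence $\|X_T^\top v\|\le d^{O(1)}$. Also, $Z\xi$ is a combination of the columns in $T$ with coefficients of $\ell_1$-norm at most $4\sqrt b$. So for $\xi$ in a subspace of codimension at most $(4p+1)\rho$, inequality (9) gives
$$\langle v,(PP'P)^pv\rangle=\langle Z\xi,(PP')^pv\rangle\le d^{O(1)}\tau^{2p}.$$
The matrix $PP'P$ is positive semidefinite, so Jensen's inequality yields
$$\|P'v\|^{2p}\le\|v\|^{2p-2}\,d^{O(1)}\tau^{2p}.$$
By Lemma 3, typically $\|QZ\|\lesssim1$ and $\|QZ'\|\lesssim1$. Taking $2p$-th roots reduces the factor $d^{O(1)}$ to a constant. Hence $\|Z'^\top v\|\le\|QZ'\|\,\|P'v\|\lesssim\tau$, which proves (8).

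We now replace $z$ by $u$, one side at a time. Suppose (8) holds for all $b,m$, where $Z'$ consists of copies of $z$, and $Z$ consists either of copies of $z$ or of copies of $u$. We may assume $b\ge\rho$, since otherwise the singular value vanishes.

For typical $(Q,Z)$, the vector $\phi=Z^\top Qz$ satisfies the hypothesis of Lemma 4 with $\rho'$ in place of $\rho$ and $\Lambda\lesssim b/\rho$. So there is a projector $\Pi$ of corank $\lesssim\rho$ with
$$\mathbb E\|\Pi Z^\top Qu\|\le\mathbb E\|\Pi Z^\top Qz\|\lesssim b/\ell .$$
If $U'$ consists of $m$ copies of $u$, then typically $\|\Pi Z^\top QU'\|_*\lesssim bm/\ell$. This gives (8) for $(Z,U')$, with a larger $\rho'\lesssim\rho$. Apply this step once, transpose, and apply it again. ∎

For a projector $Q$, let $\Gamma$ be the matrix $(\langle u_i,Qu_j\rangle)_{i,j\in J}$. Given a threshold $\theta$, let $\Gamma^{>}$ keep only the entries of absolute value above $\theta$. Expectations of matrix entries are over independent uniform indices in $J$.

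**Lemma 13.** *Let $q\le\theta\le L^{-C_2}$ for a large absolute constant $C_2$, and let $1\le\ell_*\le\min(k/4,\theta N)$. Suppose that, for every projector $Q$,*
$$\mathbb E(\Gamma^>_{ij})^2\le32\theta/\ell_*,\qquad\|\Gamma^>\|/N\le32/\ell_* . \tag{10}$$
*Then the Gram matrix of $(u_j)_{j\in J}$ has $\gtrsim\ell_*/\theta$ eigenvalues that are at least $1/4$.*

*Proof.* Put $\epsilon=L^{-2}$. We first show that for each $1\le\ell\le\ell_*$ and typical $Q=Q^{(\ell)}$, some $I\subseteq J$ with $|I|\ge(1-\epsilon)N$ satisfies
$$\frac1{N^2}\sum_{i,j\in I}\Gamma_{ij}^2\lesssim\frac\theta\ell. \tag{11}$$
For every $Q$, Lemma 8 gives
$$\mathbb E\Gamma_{ij}^2\le\mathbb E\langle u_i,u_j\rangle^2\le16/N+(96q)^2. \tag{12}$$
This proves (11) when $\ell\le1/\theta$. Assume that $\ell>1/\theta$.

*Step 1: removing heavy rows.* Let $G$ equal $\Gamma-\Gamma^>$ on $I\times I$ and vanish elsewhere, and put $\gamma=\mathbb EG_{ij}^2$. Start with $I=J$, and let $M=3L^3$. While $\gamma>\theta/\ell$ and some row has $\mathbb E_jG_{ij}^2>M\gamma$, delete its index from $I$.

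Such a row can exist only if $N>M$, and each deletion multiplies $\gamma$ by at most $1-M/N$. Since $\gamma\le1$ and $\theta/\ell\ge d^{-2}$, there are at most $3LN/M=\epsilon N$ deletions.

If we stop with $\gamma\le\theta/\ell$, then (10) gives (11). Otherwise every row has mean square at most $M\gamma$. By Lemma 3 and (10), we also typically have $\|G\|/N\lesssim1/\ell$.

*Step 2: a random submatrix.* Take $\rho=\lceil\theta\ell L^3\rceil$, let $\rho'$ be given by Lemma 12, and put $b=\rho'\lceil L^4\rceil$. Then $\theta\ell\le b\lesssim\theta\ell$, and $b\le\ell$ when $C_2$ is large.

Sample $b$ row indices and $b$ column indices independently, and denote the resulting submatrices by hats. Expand the trace defining the Schatten norm according to which sample positions coincide. This gives
$$\mathbb E\|\widehat G\|_{S_4}^4\le b^4\operatorname{Tr}\big[(G/N)^4\big]+2b^3\,\mathbb E_i(\mathbb E_jG_{ij}^2)^2+b^2\,\mathbb EG_{ij}^4\le b^2\gamma\,(D+2Mb\gamma),$$
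where $D=(b\|G\|/N)^2+\theta^2\lesssim\theta^2$.

By Lemma 12, for typical $Q$ and with conditional probability at least $1-L^{-4}$, the matrix $\widehat\Gamma$ is within spectral distance $\tau\lesssim\theta$ of a matrix of rank at most $\rho'$. This remains true after zeroing the rows and columns outside $I$. Splitting $\widehat G$ along the column space of the low-rank matrix gives
$$\|\widehat G\|_F\le\rho'^{1/4}\|\widehat G\|_{S_4}+\sqrt b\,\tau+\|\widehat{\Gamma^>}\|_F .$$
On the complementary event, use $\|\widehat G\|_F\le b^{1/4}\|\widehat G\|_{S_4}$.

Square these bounds, take expectations using Cauchy–Schwarz, and divide by $b$. With $x=b\gamma$ we obtain
$$x\le CL^{-2}\sqrt{x(D+2Mx)}+3\tau^2+Cb\theta/\ell .$$
Since $CL^{-2}\sqrt{2M}\le1/2$, it follows that $x\lesssim\theta^2$. Hence $\gamma\lesssim\theta/\ell$, and (10) gives (11).

*Step 3: doubling the sample.* Fix a sequence of blocks for which (11) holds at every power of two $\ell\le\ell_*$. Let $I_\ell$ be the corresponding set, and put
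$$\Sigma_\ell=\frac1N\sum_{j\in I_\ell}Q^{(\ell)}u_ju_j^\top Q^{(\ell)} .$$
Then (11) says that $\|\Sigma_\ell\|_F^2\lesssim\theta/\ell$. The projector $Q^{(\ell)}-Q^{(2\ell)}$ has rank at most $2\ell$. For large $C_2$, therefore,
$$\mathbb E\|Q^{(\ell)}u\|^2-\mathbb E\|Q^{(2\ell)}u\|^2\le4\epsilon+\sqrt{2\ell}\,\|\Sigma_\ell\|_F\le5\epsilon .$$
By (12), the loss from $Q^{(0)}=I$ to $Q^{(1)}$ obeys the same bound.

We start from $\mathbb E\|u\|^2\ge1$, and there are at most $L$ steps. So at the largest power of two $\ell\le\ell_*$ we have $\operatorname{Tr}\Sigma_\ell\ge1/2$. Eigenvalues below $1/(4N)$ contribute at most $1/4$ to this trace. By Cauchy–Schwarz, the number of remaining eigenvalues is at least $1/(16\|\Sigma_\ell\|_F^2)\gtrsim\ell_*/\theta$.

The nonzero eigenvalues of $N\Sigma_\ell$ are those of the Gram matrix of $(Q^{(\ell)}u_j)_{j\in I_\ell}$. Removing the projector and restoring the deleted indices can only increase them. ∎

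It remains to verify (10).

**Lemma 14.** *Let $1\le\ell_*\le\min(k/4,\theta N)$. Condition (10) holds with $\theta=28\sqrt q$. It also holds with $\theta=768q$ if $N\ge q^{-2p}$, where $p=\lceil\log_2n\rceil$.*

*Proof.* Let $\theta=28\sqrt q$. Suppose row $i$ of $\Gamma^>$ has $t$ nonzero entries, with sum of squares $s\ge t\theta^2$. The Gram matrix of the corresponding vectors $u_j$ has norm at most $4+96qt$. Hence
$$s\le\|Qu_i\|^2(4+96qt)\le16+s/2 .$$
So $s\le32$, and the row has $\ell_1$-norm at most $32/\theta$. Since $\Gamma^>$ is symmetric and $\ell_*\le\theta N$, this gives (10).

Now let $\theta=768q$. The matrix $\Gamma$ is positive semidefinite and is dominated by the Gram matrix of the $u_j$. By the Schur product theorem, the same domination holds for their entrywise powers. Therefore
$$\mathbb E\Gamma_{ij}^{2p}\le4^{2p}/N+(96q)^{2p}\le2(96q)^{2p}.$$
The fraction of entries above $\theta$ is then at most $2\cdot8^{-2p}\le2n^{-6}$. Hence $(\|\Gamma^>\|/N)^2\le\mathbb E(\Gamma^>_{ij})^2\le32n^{-6}$. This gives (10), because $\theta\ge1/n$ and $\ell_*\le n$. ∎

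*Proof of Theorem 7(b) and (c).* Keep either the even-numbered or the odd-numbered classes, whichever contain at least $d/2$ indices. If $i,j$ lie in different retained classes and $r_i>r_j$, then Lemma 8(3) gives
$$|\langle u_i,u_j\rangle|\le8\sqrt{r_j/r_i}\le8d^{-5}.$$
So the Gram matrix of the retained vectors, which has rank at most $n$, is within spectral distance $8d^{-4}$ of its block-diagonal part. The diagonal blocks therefore have at most $n$ eigenvalues of size at least $1/4$ in total.

In case (b), each nonempty class contributes at least one such eigenvalue. Hence some class has $N\ge d/(2n)\ge q^{-2p}$. Apply Lemmas 13 and 14 with $\theta=768q$ and $\ell_*=k/4$. They give $n\gtrsim k/q=nL^{C_\star}$, a contradiction.

In case (c), take $\theta=28\sqrt q$. A class with $N\ge1/\theta$ contributes $\gtrsim\min(k/\theta,N)$ such eigenvalues, by Lemmas 13 and 14. A smaller class contributes $N$, by diagonal dominance. Summing over the classes gives
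$$n\gtrsim\min(k/\theta,\ d/2)\ge nL^{C_\star/2}/28 .$$
This is again a contradiction for large $C_\star$. ∎

## 5 Crossings along the Lasso path

Cases (b) and (c) assume nothing about the columns. They therefore still apply after the variables already used have been projected out, which lets us accumulate errors along a single path.

**Theorem 15.** *Let $X,k,q$ satisfy case (b) or (c) of Theorem 7, with a sufficiently large absolute constant in place of $C_\star$, and let $qk\ge1$. Suppose that Lasso solutions for $X$ are always unique, as holds for columns in general position [3]. Suppose also that, for every $k$-sparse $\beta$, the path for $y=X\beta$ converges to $\beta$ as $\lambda\to0$.*

*Then, for some $k$-sparse $\beta$, at least $qk/8$ coefficients take both strictly positive and strictly negative values along the path. In particular, the path has at least $qk/8$ crossing events.*

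*Proof.* We build $\beta$ in rounds, starting from zero. Let $S$ be its current support. Some indices $j\in S$ are *marked*, meaning that $\hat\beta_j(\lambda)\beta_j<0$ at some recorded value of $\lambda$. The unique Lasso solution is continuous in $y$, so all marks survive sufficiently small changes to $\beta$.

Suppose $|S|\le k/4$. For each $S'\subseteq[d]\setminus S$ with $1\le|S'|\le k/2$ and each $\sigma\in\{\pm1\}^{S'}$, extend $\beta$ by sufficiently small entries with signs $\sigma$. Choose $\lambda$ so small that the solution has the correct signs on $S\cup S'$. Let $E(\sigma)$ be its set of false variables, and let $v(\sigma)$ be its residual divided by $\lambda$.

We claim that $|E(\sigma)|>q|S'|$ for some extension. Suppose not, and put $w=(v(\sigma)-v(-\sigma))/2$. Then
$$X_S^\top w=0,\qquad X_{S'}^\top w=\sigma,\qquad\|X^\top w\|_\infty\le1 .$$
Moreover $w=Q_Sw$ lies in $\operatorname{col}(Q_SX_{S'\cup E(\sigma)\cup E(-\sigma)})$. Thus $Q_SX_{[d]\setminus S}$ is $(\lfloor k/2\rfloor,2q)$-certifiable. This matrix has at least $d/2$ columns, so with our larger constant this contradicts Theorem 7.

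Adopt such an extension and choose $\lfloor q|S'|\rfloor+1\le k/4$ of its false variables. Give each a sufficiently small entry in $\beta$, with sign opposite to its Lasso coefficient. These variables are now marked.

In every round, at least a $q/2$ fraction of the added variables are marked. Stop once $|S|>k/4$. Then $|S|\le k$, and at least $qk/8$ variables are marked. Each has the wrong sign at its recorded penalty and the correct sign near $\lambda=0$. ∎

## 6 Gaussian random design matrix

Sparsity bounds for the Lasso under restricted isometry are known [22, 23]. We include a short proof of the form needed for Table 1.

**Fact 16.** *Suppose that $\|X_F^\top X_F-I\|\le\delta\le1/7$ for all $|F|\le4k$. Let $\beta^*$ have $\ell\le k$ nonzero entries, and let $y=X\beta^*$. Every Lasso solution has at most $16\delta^2\ell$ false variables. For small $\lambda$, it also has the correct signs on the support of $\beta^*$. Hence $q_k(X)\le16\delta^2$.*

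*Proof.* Let $S$ be the support, $\nu=(\beta^*-\hat\beta)/\lambda$ and $a=X^\top X\nu$. The KKT conditions give $\|a\|_\infty\le1$ and $0\le\langle\nu,a\rangle\le\|\nu_S\|_1-\|\nu_{S^c}\|_1$.

Split $S^c$ into sets $T_1,T_2,\dots$ of size $\ell$, in decreasing order of $|\nu_j|$, and put $\nu'=\nu_{S\cup T_1}$. Then $\sum_{i\ge2}\|\nu_{T_i}\|\le\|\nu_{S^c}\|_1/\sqrt\ell\le\|\nu'\|$. So for every $|F|\le2\ell$,
$$\|(a-\nu)_F\|\le2\delta\|\nu'\| .$$
Taking $F=S\cup T_1$ gives $\|\nu'\|\le2\sqrt\ell$, which proves the claim about signs. Every false variable $j$ has $|a_j-\nu_j|\ge1$. So a set $F$ of at most $2\ell$ false variables has $|F|\le16\delta^2\ell$, and the bound follows. ∎

A matrix with independent $\mathcal N(0,1/n)$ entries satisfies the hypothesis with $\delta^2=O(kL/n)$ with high probability, provided this quantity is small [24]. The same is true after normalising its columns. Since $q_k\le1$ always, Gaussian designs have $q_k=O(kL/n)$. Thus Theorem 7(b), and Theorem 7(a) for constant $\kappa$, are tight up to powers of $\log d$.

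## 7 Discussion and future work

For designs with $2n$ separated columns of equal norm, and for all designs with $d\ge n^{C\log n}$, the worst-case selection error rate of the Lasso cannot beat that of Gaussian designs by more than logarithmic factors once $k$ exceeds $\sqrt n\operatorname{polylog}d$. Three questions remain open.

First, for arbitrary designs with polynomially many columns we obtain $k^2/n^2$ rather than $k/n$. The loss occurs only in Lemma 14, and we expect $k/n$ to be correct.

Second, we have not optimised the logarithmic factors. Removing them would give a constant error rate under linear sparsity, which would be a worst-case counterpart of [8] for general designs.

Third, our proofs concern exact Lasso solutions, and Lemma 8 uses the exact threshold in the KKT conditions. We do not know whether the same bounds hold for the approximate paths of [1].

## References

[1] J. F. Doriguello, D. Lim, C. S. Pun, P. Rebentrost, T. Vaidya. Quantum algorithms for the pathwise Lasso. *Quantum* 9, 2025.

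[2] B. Efron, T. Hastie, I. Johnstone, R. Tibshirani. Least angle regression. *Ann. Statist.* 32, 2004.

[3] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.* 7, 2013.

[4] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory* 50, 2004.

[5] P. Zhao, B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2006.

[6] D. L. Donoho, Y. Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Trans. Inf. Theory* 54, 2008.

[7] J. Duan, C. Soussen, D. Brie, J. Idier, Y.-P. Wang. A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell_1$ norm penalized least-square problem. arXiv:1104.3792, 2011.

[8] W. Su, M. Bogdan, E. Candès. False discoveries occur early on the Lasso path. *Ann. Statist.* 45, 2017.

[9] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* 55, 2009.

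[10] H. Rauhut. On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.* 7, 2008.

[11] M. A. Davenport, M. B. Wakin. Analysis of orthogonal matching pursuit using the restricted isometry property. *IEEE Trans. Inf. Theory* 56, 2010.

[12] Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

[13] R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.

[14] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[15] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 1986.

[16] P. D. Lax. Symmetrizable linear transformations. *Comm. Pure Appl. Math.* 7, 1954.

[17] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

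[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[19] F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

[20] F. R. de Hoog, R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra Appl.* 422, 2007.

[21] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20, 1974.

[22] C.-H. Zhang, J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36, 2008.

[23] S. Foucart, E. Tadmor, M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. *Constr. Approx.* 57, 2023.

[24] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.
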